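# Margin-Based Sensor Allocation for Unknown High-dimensional Systems with Exponentially Fewer Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data is needed to find a few sensors that make an unknown $r$-dimensional stable linear system observable. The guarantee of Zhang, Cansever and Li depends on the worst-conditioned observability matrix over all allocations. For fixed stability constants, we show that it always requires $e^{\Omega(r/n^*)}$ samples, where $n^*$ is the optimal number of sensors. We give an algorithm that needs only one small allocation to be at distance $\mu$ from unobservability. It attains a logarithmic approximation ratio from $\mathrm{poly}(r)\,(2/\mu)^{O(\log 2q)}$ samples, where $q$ is an approximate eigenvalue multiplicity no larger than the size of that allocation. The algorithm also retains the earlier guarantee, with a quadratically better dependence on its conditioning parameter. Finally, we give a deterministic variant and prove that, unless P = NP, no efficient deterministic algorithm can make the exponent constant.

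## I. Introduction

Power grids, buildings and neural circuits have far more state variables than can be instrumented. One therefore looks for a few sensors that determine the whole state, usually without having a model.

To our knowledge, the best finite-sample result for this problem is due to Zhang, Cansever and Li [1]. They estimate the dynamics from trajectories of length $T$, with every coordinate recorded in at least $s_{\min}$ trajectories. They then greedily maximize an estimated observability rank. Their Theorem 2 gives an observable allocation with at most $(1+\ln r)n^*$ sensors. It requires
$$s_{\min}T>16/\sigma_O^4,\tag{1}$$
where $\sigma_O$ is the smallest nonzero singular value of the observability matrix of *any* allocation.

This condition has two weaknesses. First, an ill-conditioned allocation that nobody would use can determine the sample size. Second, stability itself forces $\sigma_O$ to be exponentially small in $r/n^*$. The second weakness belongs to the algorithm as well as its analysis: for fixed stability constants, it returns $\Omega(r/\log(s_{\min}T))$ sensors on every system (Lemma 1).

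We keep the two-stage framework of [1] and change both stages. *In stage one*, we estimate the state matrix to accuracy $\varepsilon$ with leading sample cost $r/\varepsilon^2$ per coordinate. The corresponding cost in [1] is $mr/\varepsilon^2$ for $m$ inputs. If coordinates can be measured in pairs, controllability is not needed.

*In stage two*, which contains our main result (Theorem 2), we compute a fractional allocation and round it. Suppose some allocation of $n$ sensors is at distance at least $\mu$ from unobservability. Then accuracy
$$\varepsilon=\Omega\big((\mu/10)^{2+\log_2q}\big),\qquad q\le n,$$
suffices to find $\lceil3n\ln(r/\delta)\rceil$ sensors that are observable with probability $1-\delta$. Nothing is assumed about other allocations, and the constant $3$ can be brought arbitrarily close to $1$ at the cost of a larger exponent. For $\mu\ge1/\mathrm{poly}(r)$, the sample size is polynomial when $q$ is bounded and at most $r^{O(\log r)}$ in general.

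Finally, we derandomize the algorithm and show that an unbounded exponent is unavoidable for efficient deterministic algorithms.

*Notations:* We write $[r]=\{1,\dots,r\}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\sigma_r(\cdot)$ is the $r$-th largest singular value. For $S\subseteq[r]$, the matrix $I_S$ consists of the rows of the identity indexed by $S$, and $\xi(S)=\sum_{i\in S}\xi_i$. For a subspace $U$, $\operatorname{supp}U$ is the set of coordinates that do not vanish identically on $U$. Running times of our algorithms count arithmetic operations and singular value decompositions.

### A. Related Work

**Sensor allocation algorithms.** For known dynamics, greedy selection achieves a logarithmic ratio [2]–[4], and this order is optimal unless P = NP [2]. Gramian constraints are treated in [5]. Input selection under model uncertainty is studied in [6], with a ratio that depends on the conditioning of controllability matrices. The data-driven method of [7] starts from a known observable allocation. Our margin is the classical distance to unobservability [8]. Tsiamis and Pappas [9] observed, in the dual setting, that this distance can be polynomial while the Gramian is exponentially ill-conditioned.

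**System identification algorithms.** Our pairwise estimator adapts the lagged-covariance method of Rao et al. [10] to fixed measurement schedules. Our single-sensor estimator recovers the state matrix from shifted Markov parameters, as in [1].

**Reweighting and rounding.** The inner loop of our subroutine is the leverage-score reweighting of Cohen et al. [11]. For exactly known vectors, the alternative between a good rescaling and a violated rank inequality appears in [12], [13]. Our outer loop is multiplicative reweighting in the style of [14], and the rounding is a standard matroid sampling argument, cf. [15]. The main new step is a version of this alternative that tolerates noise, with an explicit bound on conditioning (Lemmas 2 and 3). The derandomization follows [16]. The hardness proof nests the cancellation idea of [17] in a tree and uses an eigenvector embedding like that of [2]. See [18] for related hardness of reachability.

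## II. Preliminaries & Problem Setup

### A. System & Measurement Model

We use the model of [1]:
$$x_{t+1}=Ax_t+Bu_t+w_t\in\mathbb R^r,\qquad x_0=0,\qquad y_t=x_t+\eta_t.$$
The vectors $u_t\in\mathbb R^m$, $w_t$ and $\eta_t$ are independent centered Gaussians with covariances $\sigma_u^2I$, $\sigma_w^2I$ and $\sigma_\eta^2I$. There are $K$ independent trajectories. Trajectory $k$ reveals its inputs and the coordinates $\mathcal I_k\subseteq[r]$ of $y_{k,0},\dots,y_{k,T+1}$.

Let $s_i$ count the trajectories that measure $i$, and let $s_{ij}$ count those that measure both $i$ and $j$. Put $s_{\min}=\min_is_i$ and $s_{\rm pair}=\min_{i,j}s_{ij}$.

**Assumption 1.** There are $\psi\ge1$ and $\rho\in(0,1)$ with $\|A^t\|\le\psi\rho^t$ for all $t\ge0$.

This is the stability assumption of [1]. We set
$$\Gamma=\frac{\psi}{1-\rho},\qquad \Lambda^2=\Gamma^2(\sigma_u^2\|B\|^2+\sigma_w^2)+\sigma_\eta^2,$$
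so that $1+\|A\|\le\sum_t\|A^t\|\le\Gamma$.

### B. The Sensor Allocation Problem

An allocation $S\subseteq[r]$ is *observable* if the matrix $O(S)$ obtained by stacking $I_S,I_SA,\dots,I_SA^{r-1}$ has rank $r$. By the Hautus test, this holds exactly when no eigenvector of $A$ vanishes on $S$. The *margin* of $S$ is
$$\mu_A(S)=\min_{z\in\mathbb C}\ \sigma_r\begin{bmatrix}A-zI\\ I_S\end{bmatrix}\in[0,1].$$
It is positive exactly when $S$ is observable, and it is $1$-Lipschitz in $A$. For $\mu\in(0,1]$, define
$$n(\mu)=\min\{|S|:\mu_A(S)\ge\mu\},\qquad q(\mu)=\max_{z\in\mathbb C}\#\{i:\sigma_i(A-zI)<\mu\}.$$
Every subspace of dimension greater than $|S|$ contains a unit vector vanishing on $S$. Hence $1\le q(\mu)\le n(\mu)$.

Let $n^*$ be the minimum size of an observable allocation. Let $\mu^*$ be the *largest* margin among allocations of that size, so that $n(\mu^*)=n^*$. The next lemma compares these quantities with $\sigma_O$. Here $\hat O(S)$ is the observability matrix formed from an estimate $\hat A$.

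**Lemma 1.** Every observable $S$ satisfies
$$\sigma_O\le\sigma_r(O(S))\le\min\big\{3\Gamma^2\mu_A(S),\ \Gamma\rho^{\lfloor(r-1)/|S|\rfloor}\big\}.$$
If $\|\hat A-A\|\le1/(2\Gamma)$, then every nonempty $S$ satisfies
$$\sigma_r(\hat O(S))\le2\Gamma\Big(\frac{1+\rho}2\Big)^{\lfloor(r-1)/|S|\rfloor}.$$

Thus $\mu^*\ge\sigma_O/(3\Gamma^2)$ always holds, whereas (1) is exponential in $r/n^*$ for fixed $\psi,\rho$. The algorithm of [1] stops only when $\sigma_r(\hat O(S))>(s_{\min}T)^{-1/4}$. By the last inequality, it cannot stop before selecting $\Omega(r/\log(s_{\min}T))$ sensors.

### C. Overview of Our Solution

Stage one (Section III) produces $\hat A$ with $\|\hat A-A\|\le\varepsilon$. Stage two (Section IV) finds a distribution on coordinates that puts enough mass on the support of every subspace of eigenvectors of $A$. The eigenvectors themselves need not be identifiable at accuracy $\varepsilon$. Sampling from this distribution gives the allocation.

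## III. Stage One: SYSID from Empirical Moments

### A. Rationale of the algorithm design

Let $P=\frac1T\sum_{t=1}^T\mathbb E\,x_tx_t^\top\succeq\sigma_w^2I$. The time-averaged covariances of $y_t$ at lags zero and one are $P+\sigma_\eta^2I$ and $AP$. Each entry involves only two coordinates, so two sensors suffice to estimate $A$. With $\bar n\ge2$ sensors, split the coordinates into groups of size at most $\lfloor\bar n/2\rfloor$ and measure every pair of groups. This gives $s_{\rm pair}\ge s$ with $K=O(sr^2/\bar n^2)$.

With one sensor, we instead correlate outputs with past inputs. This estimates $G=[B\ AB\ \cdots\ A^dB]$. For a matrix of this shape, superscripts $-$ and $+$ denote its first and last $md$ columns, so $G^+=AG^-$.

### B. Algorithm

**Algorithm 1 (moment estimation).**

- **(a) Pairs.** For $h\in\{0,1\}$, set
$$[\hat\Sigma_h]_{ij}=\frac1{s_{ij}T}\sum_{k:\,i,j\in\mathcal I_k}\sum_{t=1}^T[y_{k,t+h}]_i[y_{k,t}]_j .$$
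Return $\hat A=\hat\Sigma_1(\hat\Sigma_0-\sigma_\eta^2I)^\dagger$.
- **(b) Single coordinates.** Let $U_{k,t}$ stack $u_{k,t},\dots,u_{k,t-d}$. Let row $i$ of $\hat G$ be
$$\frac1{\sigma_u^2s_i(T-d+1)}\sum_{k:\,i\in\mathcal I_k}\sum_{t=d}^T[y_{k,t+1}]_iU_{k,t}^\top .$$
Return $\hat A=\hat G^+(\hat G^-)^\dagger$.

### C. Theoretical Guarantee

**Theorem 1.** There is an absolute constant $c$ with the following property. Under Assumption 1, for $\varepsilon,\delta\in(0,1)$, we have $\|\hat A-A\|\le\varepsilon$ with probability at least $1-\delta$ in each of these cases.

(a) Algorithm 1(a) is used, $\sigma_w>0$, $\sigma_\eta$ is known, and
$$s_{\rm pair}T\ge c\,\frac{\Gamma^2\Lambda^4}{\sigma_w^4}\cdot\frac{r+\ln(1/\delta)}{\varepsilon^2}.$$

(b) Algorithm 1(b) is used, $\sigma_G:=\sigma_r(G^-)>0$, $T\ge2d$, and, with $\kappa=\Lambda/(\sigma_u\sigma_G)$,
$$s_{\min}T\ge c\,\Gamma^2\kappa^2\,\frac{r+\ln(1/\delta)}{\varepsilon^2}+c\Big(d+\frac{\Gamma\kappa^2}{\varepsilon}\Big)\big(md+\ln(1/\delta)\big).$$

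Part (b) applies under the assumptions of [1], since controllability gives $\sigma_G>0$ for $d=r$. Up to system constants, its leading term is $r/\varepsilon^2$. Theorem 1 and Lemma 1 of [1] give $(s_{\max}/s_{\min})\,md/\varepsilon^2$, where $d\ge r$ and $s_{\max}=\max_is_i$. Both results depend on $\sigma_G$, which can be exponentially small. Part (a) has no such dependence.

## IV. Stage Two: Margin-Based Sensor Allocation

Fix a trade-off parameter $\beta>1$ and a slack $\zeta\in(0,1]$. We examine $\hat A$ on the grid
$$\mathcal Z=\{z\in\varepsilon(\mathbb Z+\mathrm i\mathbb Z):|z|\le2\},$$
which has a point within $\varepsilon$ of each eigenvalue of $A$.

Consider thresholds $\tau\in\{\frac12,\frac14,\dots\}$ with $\tau\ge2\varepsilon$. Let $V_z$ have orthonormal columns spanning the right singular vectors of $\hat A-zI$ with singular values at most $\tau$. Grid points with no such vectors are ignored. Let $q_\tau\ge1$ be the largest number of columns of any $V_z$, and set
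$$p=1+\log_\beta(e/\tau^2),\qquad\theta=\tau^2q_\tau^{-p}.$$
Call $\tau$ *admissible* if
$$16\varepsilon^2\le\zeta\tau^2\theta.\tag{2}$$

**Algorithm 2 (sensor allocation).** The inputs are $\hat A,\varepsilon,\delta,\beta,\zeta$.

1. For $n=1,\dots,r$ in order, and for each admissible $\tau$, set $\pi=(1,\dots,1)\in\mathbb R^r$ and repeat the following $1+\lfloor8n\zeta^{-2}\ln r\rfloor$ times.
   - Put $\xi=(1+\zeta)n\,\pi/\pi([r])$ and call $\mathcal E(V_z,\xi)$ for every $z$.
   - If all calls accept, go to step 2.
   - Otherwise take one returned set $J$ and multiply $\pi_i$ by $1+\zeta$ for all $i\in J$.
2. Make $M=\lceil\beta(1+\zeta)^3n\ln(r/\delta)\rceil$ independent draws from $\pi/\pi([r])$, and let $S_1$ be the set drawn. If $M\ge r$, or if step 1 never succeeded, take $S_1=[r]$.
3. Let $\hat\Gamma=\sum_{t<r}\|\hat A^t\|$. If $\varepsilon\hat\Gamma>1/2$, take $S_2=[r]$. Otherwise let $\hat r(S)$ count the singular values of $\hat O(S)$ above $2\varepsilon\hat\Gamma^2$. Build $S_2$ by greedily maximizing $\hat r$ until $\hat r(S_2)=r$ or $S_2=[r]$.
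4. Return the smaller of $S_1$ and $S_2$.

Step 3 is the method of [1] with a recalibrated threshold. It is included so that the earlier guarantee is retained. The improvement comes from the subroutine $\mathcal E$, which either certifies $\xi$ near $z$ or finds a set on which $\xi$ has too little mass.

**Algorithm 3 (subroutine $\mathcal E(V,\xi)$).** Let $b_1^*,\dots,b_r^*$ be the rows of $V$. Start from $\omega=(1,\dots,1)$.

1. Form $H=\sum_i\omega_ib_ib_i^*$, its eigenvalues $\lambda_1\le\lambda_2\le\cdots$, and the leverage scores $\ell_i=\omega_ib_i^*H^{-1}b_i$.
2. If $\lambda_1<\theta$, choose $j$ minimizing $\lambda_j/j^p$. Return $j$ and $J=\{i:\omega_i<\lambda_j/\tau^2\}$.
3. If some $i$ has $\ell_i>\beta(1+\zeta)\xi_i$, divide that $\omega_i$ by $1+\zeta$ and go to step 1.
4. Otherwise accept.

**Theorem 2 (main result).** Suppose Assumption 1 holds, $\|\hat A-A\|\le\varepsilon\le1/4$, and $\delta\in(0,1)$. The output $\hat S$ of Algorithm 2 has the following properties.

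(a) It is observable with probability at least $1-\delta$.

(b) For every $\mu\in(0,1]$ such that
$$\varepsilon\le\varepsilon_0(\mu):=\frac{\mu^2}{64}\sqrt{\frac{\zeta}{q(\mu)}}\,\Big(\frac\mu7\Big)^{\log_\beta q(\mu)},\tag{3}$$
we have
$$|\hat S|\le\big\lceil\beta(1+\zeta)^3\,n(\mu)\ln(r/\delta)\big\rceil .$$

(c) If $\varepsilon\le\sigma_O/(8\Gamma^2)$, then $|\hat S|\le(1+\ln r)n^*$.

The running time is $\varepsilon^{-2}\,\mathrm{poly}(r,1/\zeta,\log(1/\varepsilon))$.

The algorithm is not given $\mu$. No eigenvalue separation or diagonalizability is assumed. The factor $\varepsilon^{-2}$ in the running time is already incurred by reading the data.

**Corollary 1.** In the setting of Theorem 1(a), treat $\psi,\rho,\|B\|$ and the variances as constants. Let $q\ge q(\mu)$. With probability at least $1-2\delta$, the two stages return an observable allocation with the following size.

| Parameters | Sensors, at most | Sufficient order of $s_{\rm pair}T/(r+\ln\frac1\delta)$ |
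|---|---|---|
| $\beta=1+\zeta$ | $\lceil(1+\zeta)^4n(\mu)\ln\frac r\delta\rceil$ | $\zeta^{-1}(7/\mu)^{4+O(\zeta^{-1}\ln q)}$ |
| $\beta=2,\ \zeta=\frac18$ | $\lceil3n(\mu)\ln\frac r\delta\rceil$ | $(10/\mu)^{4+2\log_2q}$ |
| $\beta=q^{1/h}>1,\ \zeta=\frac14$ | $\lceil2q^{1/h}n(\mu)\ln\frac r\delta\rceil$ | $q\,(7/\mu)^{4+2h}$ |
| any | $(1+\ln r)n^*$ | $\sigma_O^{-2}$ |

This follows by substituting the accuracies of Theorem 2 into Theorem 1(a). Taking $\mu=\mu^*$ gives ratios relative to $n^*$. With a single sensor, one substitutes into Theorem 1(b) instead.

The first three rows contain $\ln(r/\delta)$ where [1] has $1+\ln r$, but they do not involve $\sigma_O$. The last row has exactly the ratio of [1] and replaces $\sigma_O^{-4}$ by $\sigma_O^{-2}$.

**Remark 1.** Algorithm 2 needs an error bound $\varepsilon$. If the system constants are unknown, one can use $\varepsilon=\sqrt{r+\ln(1/\delta)}\,(s_{\rm pair}T)^{-1/3}$. This is valid once $s_{\rm pair}T$ exceeds a polynomial in those constants. It raises the sample bounds to the power $3/2$.

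## V. Proofs for Theorems 1, 2 and Lemma 1

### A. Proof of Theorem 1

We use two standard facts [20, Theorem 6.2.1 and Section 4.4]. The first is the Hanson–Wright inequality: for a standard Gaussian vector $g$, with probability at least $1-2e^{-t}$,
$$|g^\top Qg-\mathbb E\,g^\top Qg|=O(\|Q\|_F\sqrt t+\|Q\|t).$$
The second is that the norm of a $D_1\times D_2$ matrix $E$ is at most twice the maximum of $|a^\top Eb|$ over a fixed set of $9^{D_1+D_2}$ pairs of unit vectors.

Let $g_k$ collect the normalized inputs and noises of trajectory $k$. The linear map $g_k\mapsto(y_{k,t})_t$ has norm at most $\Lambda$, because convolution with $(A^t)_t$ has norm at most $\Gamma$.

*Part (a).* Write $s=s_{\rm pair}$ and fix unit vectors $a,b$. Let $M_k$ have entries $a_ib_j/s_{ij}$ for $i,j\in\mathcal I_k$ and zeros elsewhere. Then $\sum_k\|M_k\|_F^2\le1/s$ and $\|M_k\|\le1/s$. The quantity
$$a^\top\hat\Sigma_hb=\frac1T\sum_{k,t}y_{k,t+h}^\top M_ky_{k,t}$$
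is a block-diagonal quadratic form in $(g_k)_k$ with $\|Q\|_F\le\Lambda^2/\sqrt{sT}$ and $\|Q\|\le\Lambda^2/(sT)$.

For large $c$, the two facts show that, with probability at least $1-\delta$, both errors $E_h=\hat\Sigma_h-\mathbb E\hat\Sigma_h$ have norm at most $\varepsilon\sigma_w^2/(2\Gamma)$. On this event, $\hat A-A=(E_1-AE_0)(P+E_0)^{-1}$ has norm at most $\varepsilon$.

*Part (b).* Write $s=s_{\min}$, $N=T-d+1\ge T/2$ and $E=\hat G-G$. Note that $\mathbb EE=0$ and $r\le md$.

Fix unit vectors $a,b$. Let $a^{(k)}$ have entries $a_i/s_i$ on $\mathcal I_k$ and zeros elsewhere. Then $\sum_k\|a^{(k)}\|^2\le1/s$ and $\|a^{(k)}\|\le1/s$. The map $g_k\mapsto(a^{(k)\top}y_{k,t+1})_t$ has norm at most $\Lambda\|a^{(k)}\|$. The map $g_k\mapsto(b^\top U_{k,t})_t$ has Frobenius norm $\sigma_u\sqrt N$ and norm at most $\sigma_u\sqrt{d+1}$. Thus $a^\top\hat Gb$ is a quadratic form with
$$\|Q\|_F\le\frac{\Lambda}{\sigma_u\sqrt{sN}},\qquad\|Q\|\le\frac{\Lambda\sqrt{d+1}}{\sigma_usN}.$$
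Since $sT\ge cd(md+\ln(1/\delta))$, the Frobenius term dominates. For any fixed $W$ with $D$ orthonormal columns, with probability at least $1-\delta/3$,
$$\|EW\|=O\Big(\kappa\sigma_G\sqrt{\frac{r+D+\ln(1/\delta)}{sT}}\Big).\tag{4}$$

Let the $r$ columns of $W_0$ be an orthonormal basis of the row space of $G^-$. Apply (4) to $W=I$, and to $W_0$ padded with $m$ zero rows above or below. This bounds $E$, $E^+W_0$ and $E^-W_0$. In particular, $\|E\|\le\sigma_G/2$. Therefore
$$\hat A-A=(E^+-AE^-)(\hat G^-)^\dagger,$$
$$(I-W_0W_0^\top)(\hat G^-)^\dagger=(I-W_0W_0^\top)(E^-)^\top\big(\hat G^-(\hat G^-)^\top\big)^{-1}.$$
Splitting $(\hat G^-)^\dagger$ along $W_0$ and its complement gives
$$\|\hat A-A\|\le\frac{2\Gamma\max_\pm\|E^\pm W_0\|}{\sigma_G}+\frac{4\Gamma\|E\|^2}{\sigma_G^2}.$$
By (4) and the hypothesis, each term is at most $\varepsilon/2$. ∎

### B. Proof of Lemma 1

The first inequality is the definition of $\sigma_O$. Let $z$ and a unit vector $v$ attain $\mu=\mu_A(S)$, and put $f=(A-zI)v$. Let $Y$ be the $\ell^2$ norm of the sequence $(I_SA^tv)_{t\ge0}$. Then $\sigma_r(O(S))\le Y\le\Gamma$.

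If $|z|>(1+\rho)/2$, the Neumann series gives $\|(A-zI)^{-1}\|\le2\Gamma$. Hence $\mu\ge1/(2\Gamma)$ and $Y\le2\Gamma^2\mu$. Otherwise, the identity $I_SA^{t+1}v=zI_SA^tv+I_SA^tf$ gives
$$Y\le\|I_Sv\|+|z|Y+\Gamma\|f\|,$$
so $Y\le2\sqrt2\,\Gamma^2\mu$.

Next let $l=\lfloor(r-1)/|S|\rfloor$. The first $l$ block rows of $O(S)$ contain fewer than $r$ rows, so they annihilate some unit vector. Hence $\sigma_r(O(S))\le\sum_{t\ge l}\|A^t\|\le\Gamma\rho^l$.

Finally, expanding powers of $A+(\hat A-A)$ gives $\|\hat A^t\|\le\psi(\rho+\psi\|\hat A-A\|)^t\le\psi(\frac{1+\rho}2)^t$. The preceding argument then applies to $\hat O(S)$. ∎

### C. Proof of Theorem 2

We first analyze the two outcomes of $\mathcal E$. Write $H_J=\sum_{i\in J}\omega_ib_ib_i^*$, so that $\sum_{i\in J}\ell_i=\operatorname{tr}(H^{-1}H_J)$.

**Lemma 2 (returned sets are valid cuts).** The subroutine terminates. If it returns $(j,J)$, then $\xi(J)<j$. Moreover, $|S\cap J|\ge j$ for every $S$ satisfying
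$$\|I_SVa\|>\tau\|a\|\quad\text{for all }a\ne0.\tag{5}$$

*Proof.* When $\omega_i$ is about to be reduced, $\xi_i<\ell_i\le\omega_i/\theta$. Thus $\omega_i$ is reduced only while it exceeds $\theta\xi_i$, which proves termination.

We next record the invariant
$$\omega_i<1\ \Longrightarrow\ \ell_i\ge\beta\xi_i.\tag{6}$$
Reducing a weight increases $H^{-1}$ in the semidefinite order. The score of the reduced row therefore drops by a factor of at most $1+\zeta$, and no other score drops. This proves (6).

Suppose $(j,J)$ is returned, and put $\gamma=\lambda_j/\tau^2$. Since $\lambda_j/j^p\le\lambda_1<\tau^2q_\tau^{-p}$ and $j\le q_\tau$, we have $\gamma<1$. So (6) applies to every $i\in J$.

We have both $H_J\preceq H$ and $H_J\preceq\gamma I$. Evaluating the trace in an eigenbasis of $H$ gives
$$\beta\,\xi(J)\le\operatorname{tr}(H^{-1}H_J)\le\sum_l\min\{1,\gamma/\lambda_l\}.$$
The choice of $j$ gives $\lambda_l\ge\lambda_j(l/j)^p$ for all $l$. With $t_0=j\tau^{-2/p}$, the last sum is therefore at most
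$$\int_0^\infty\min\{1,(t_0/t)^p\}\,dt=j\,\tau^{-2/p}\frac p{p-1}<j\exp\Big(\frac{\ln(1/\tau^2)+1}{p-1}\Big)=\beta j.$$
Hence $\xi(J)<j$.

Now suppose $|S\cap J|<j$. The span of the first $j$ eigenvectors of $H$ contains a unit vector $a$ with $I_{S\cap J}Va=0$. All weights outside $J$ are at least $\gamma$, so
$$\gamma\|I_SVa\|^2\le a^*Ha\le\lambda_j=\gamma\tau^2.$$
This contradicts (5). ∎

**Lemma 3 (acceptance certifies the true system).** Let $\tau$ be admissible, and suppose $\mathcal E(V_z,\xi)$ accepts for all $z$. Then every subspace $U$ of an eigenspace of $A$ satisfies
$$\beta(1+\zeta)^2\,\xi(\operatorname{supp}U)\ge\dim U.$$

*Proof.* Choose $z\in\mathcal Z$ within $\varepsilon$ of the eigenvalue. Write $v\in U$ as $v=V_za+f$ with $a=V_z^*v$. By the definition of $V_z$,
$$\tau\|f\|\le\|(\hat A-zI)v\|\le2\varepsilon\|v\|.$$
By (2), $\|f\|^2\le\frac{\zeta\theta}4(\|a\|^2+\|f\|^2)$. Since $\zeta\theta\le1$,
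$$\|f\|^2\le\tfrac{\zeta\theta}3\|a\|^2.\tag{7}$$
In particular, $v\mapsto a$ is injective on $U$.

Let $J=\operatorname{supp}U$. Outside $J$, the vectors $V_za$ and $-f$ agree. At acceptance we have $H\succeq\theta I$ and all $\omega_i\le1$. Hence
$$a^*(H-H_J)a\le\|f\|^2\le\tfrac\zeta3\,a^*Ha.$$
So the positive semidefinite matrix $H^{-1/2}H_JH^{-1/2}$ has at least $\dim U$ eigenvalues no smaller than $1-\zeta/3\ge1/(1+\zeta)$. Its trace is $\sum_{i\in J}\ell_i\le\beta(1+\zeta)\xi(J)$, which proves the claim. ∎

We now prove the theorem.

*Step 1: $S_1$ is observable with probability at least $1-\delta$.* Only the case in which draws are made needs proof. Put $n'=\beta(1+\zeta)^3n$. For an eigenvalue $\lambda$ of $A$, let $U_t^\lambda$ consist of the vectors in $\ker(A-\lambda I)$ that vanish on the first $t$ draws.

By Lemma 3, the next draw lies in $\operatorname{supp}U_t^\lambda$ with conditional probability at least $\dim U_t^\lambda/n'$. When it does, the dimension drops by one. Therefore
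$$\mathbb E\sum_\lambda\dim U_M^\lambda\le r(1-1/n')^M\le\delta.$$
Markov's inequality and the Hautus test finish this step.

*Step 2: a good threshold exists.* Assume (3), write $q=q(\mu)$, and take the dyadic $\tau\in(\mu/4,\mu/2]$. Then $\tau\ge2\varepsilon$. Every unit vector $v$ in the range of $V_z$ satisfies
$$\|(A-zI)v\|\le\tau+\varepsilon\le3\tau/2<\mu.$$
Hence $q_\tau\le q$. Since $16e<49$,
$$16\varepsilon^2\le\frac\zeta q\Big(\frac\mu4\Big)^4\Big(\frac{\mu^2}{49}\Big)^{\log_\beta q}\le\frac{\zeta\tau^4}q\Big(\frac{\tau^2}e\Big)^{\log_\beta q}=\zeta\tau^4q^{-p}\le\zeta\tau^2\theta.$$
So $\tau$ is admissible.

Let $S$ have size $n(\mu)$ and margin at least $\mu$. For $v$ as above, $\|I_Sv\|^2\ge\mu^2-(3\tau/2)^2>\tau^2$. Thus $S$ satisfies (5) for every $V_z$.

*Step 3: the loop succeeds by $n=n(\mu)$.* Consider the run with this $n$ and $\tau$. In a round that returns $(j,J)$, Lemma 2 has two consequences:

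- the total weight $\pi([r])$ grows by a factor of at most $1+\frac{\zeta j}{(1+\zeta)n}$;
- the product $\prod_{i\in S}\pi_i$ grows by a factor of at least $(1+\zeta)^j$.

Let $R$ be the sum of the values $j$ used so far. The geometric mean of $\pi$ on $S$ is at most the total weight, so
$$(1+\zeta)^{R/n}\le r\exp\Big(\frac{\zeta R}{(1+\zeta)n}\Big).$$
Also, $\ln(1+\zeta)-\frac\zeta{1+\zeta}=\int_0^\zeta\frac{t\,dt}{(1+t)^2}\ge\zeta^2/8$. Hence $R\le8n\zeta^{-2}\ln r$. Each unsuccessful round adds at least one to $R$, so some round succeeds. This proves (b).

*Step 4: the greedy set.* Suppose $\varepsilon\hat\Gamma\le1/2$, and put $\Gamma_r=\sum_{t<r}\|A^t\|\le\Gamma$. Telescoping gives
$$|\hat\Gamma-\Gamma_r|\le\sum_{t<r}\|\hat A^t-A^t\|\le\varepsilon\hat\Gamma\Gamma_r,\tag{8}$$
an inequality that holds for any $\varepsilon$. It follows that $\Gamma_r\le2\hat\Gamma$ and $\|\hat O(S)-O(S)\|\le2\varepsilon\hat\Gamma^2$ for all $S$. By Weyl's inequality, $\hat r(S)\le\operatorname{rank}O(S)$. So $S_2$ is always observable. Together with Step 1, this proves (a).

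Now assume $\varepsilon\le\sigma_O/(8\Gamma^2)$. Since $\sigma_O\le\Gamma$, (8) gives $\hat\Gamma\le8\Gamma/7$. Then $\varepsilon\hat\Gamma\le1/7$ and $2\varepsilon\hat\Gamma^2<\sigma_O/2$, so $\hat r(S)=\operatorname{rank}O(S)$ for every $S$.

This rank is the dimension of a sum of subspaces indexed by $S$. It is therefore monotone, submodular and integer-valued, and it vanishes at $\emptyset$. For such a function with maximum $r$, greedy selection reaches the maximum using at most $1+\ln r$ times the optimal number of elements [4]. This proves (c).

*Step 5: running time.* There are $O(\varepsilon^{-2})$ grid points and $O(\log(1/\varepsilon))$ thresholds. Throughout the algorithm, $\theta\ge16\varepsilon^2$ and $\ln(1/\xi_i)=O(\zeta^{-1}r\ln2r)$. The termination argument in Lemma 2 then bounds each call of $\mathcal E$ by $\mathrm{poly}(r,1/\zeta,\log(1/\varepsilon))$ operations. ∎

## VI. Extension to Deterministic Algorithms

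The allocation rule of [1] is deterministic given $\hat A$. Such a rule must return one set that works for every system consistent with the estimate. We show that this is possible at quasi-polynomial accuracy, and computationally hard at polynomial accuracy. Both proofs are in the Appendix.

**Theorem 3.** Under the hypotheses of Theorem 2, take $\beta=2$ and $\zeta=1$. A deterministic algorithm with the same running-time bound always returns an observable allocation. Its size is $O(n(\mu)\ln(r/\varepsilon))$ for every $\mu$ with $\varepsilon\le\varepsilon_0(\mu)/r$.

For $\mu\ge1/\mathrm{poly}(r)$, this gives ratio $O(\log^2r)$ at accuracy $r^{-O(\log r)}$.

**Theorem 4.** Fix an integer $c\ge1$. Unless P = NP, no deterministic algorithm running in time polynomial in its input length and $1/\mu$ has the following guarantee. Given rational $\hat A$ and $\mu$, it returns a set $S$ such that, for every real $A$ with $\|A\|\le1/2$ and $\|\hat A-A\|\le(\mu/r)^c$, the set $S$ is observable and $|S|\le n(\mu)\ln^c(r/\mu)$.

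The obstruction is purely computational. If $\varepsilon<\mu/2$, exhaustive search for a smallest $S$ with $\mu_{\hat A}(S)>\varepsilon$ returns an observable set of size at most $n(\mu)$, by the Lipschitz property of the margin.

## VII. Examples

**Model 1: an exponential separation.** Let $r=nl$, and let $N$ be the $l\times l$ upper shift matrix. Set
$$A=\bigoplus_{j=1}^n\Big(\frac j{2n}I+\frac1{8n}N\Big),\qquad\|A\|\le\frac58.$$
The first basis vector of each block is an eigenvector, so all $n$ first coordinates must be measured.

These coordinates have margin at least $\mu=1/(8r)$. To see this, take $v$ in one block, and put $f=(A-zI)v$ and $R^2=\|f\|^2+|v_1|^2$. For a suitable $z'$, we have $v_{i+1}=z'v_i+8nf_i$, with $v_{l+1}=0$. Run this recursion forward if $|z'|\le1$ and backward otherwise. In both cases $|v_i|\le8n\sqrt l\,R$, so $\|v\|\le8rR$.

For each $z$, all but at most one block of $A-zI$ have least singular value at least $1/(8n)\ge\mu$. The remaining block has at most one singular value below $\mu$, because one sensor gives it margin $\mu$. Hence $q(\mu)=1$ and $n(\mu)=n^*=n$.

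Take $n=\sqrt r$ and fixed $\delta$. Corollary 1 finds $O(\sqrt r\log r)$ sensors with $s_{\rm pair}T=O(r^5)$, in polynomial time. Condition (1) requires $e^{\Omega(\sqrt r)}$ samples, and exhaustive search examines $r^{\Omega(\sqrt r)}$ sets.

**Model 2: dependence on the margin is necessary.** Let $r\ge5$, $\mu\le r^{-3/2}/40$, $B=I$ and $\sigma_u=\sigma_w=1$. Fix a measurement schedule, and label the coordinates so that $s_r=s_{\min}$. For $i<r$, set $[A_0]_{ii}=i/(2r)$ and $[A_0]_{ri}=4\mu$. All other entries are zero. For $j<r$, obtain $A_j$ by setting entry $(r,j)$ to zero.

**Proposition 1.** Each $A_j$ with $1\le j<r$ has $n(\mu)\le2$. Suppose a learner returns at most $(r-1)/2$ sensors, and its output is observable with probability at least $1-\delta>3/4$ on each such $A_j$. Then
$$s_{\min}T\ge\frac3{128\mu^2}\ln\frac1{4\delta}.$$

*Proof.* Take $S=\{j,r\}$, a unit vector $v$, and $R^2=\|(A_j-zI)v\|^2+\|I_Sv\|^2$. If $|z|>2$, then $R>1$. Otherwise, let $i_0\notin S$ index the diagonal entry nearest to $z$ among those outside $S$. The other entries of $v$ outside $S$ have absolute sum at most $4r^{3/2}R$. The last row gives $|v_{i_0}|\le3R/(4\mu)+4r^{3/2}R$. Thus
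$$1\le\|v\|_1\le\Big(2+8r^{3/2}+\frac3{4\mu}\Big)R\le R/\mu,$$
so $S$ has margin at least $\mu$.

Under $A_0$, some $j<r$ is omitted with probability at least $1/2$. Under $A_j$, the $j$-th basis vector is an eigenvector, so $j$ is omitted with probability at most $\delta$. By data processing, the KL divergence from the data law under $A_0$ to that under $A_j$ is at least $\frac12\ln\frac1{4\delta}$.

Only trajectories that measure coordinate $r$ contribute to this divergence. Even if their full states are revealed, each contributes at most $\sum_{t=1}^T8\mu^2\,\mathbb E[x_t]_j^2\le\frac{64}3\mu^2T$, since $\mathbb E[x_t]_j^2\le8/3$. Comparing the two bounds proves the claim. ∎

## VIII. Conclusions

A near-minimal observable allocation can be learned without resolving the exponentially small singular values of observability matrices. It is enough that one small allocation has a good margin. For bounded approximate multiplicity, both the sample size and the running time are polynomial in $r$ and $1/\mu$. In general they are quasi-polynomial.

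Theorem 4 rules out a constant exponent for efficient deterministic rules that act on an estimate. Whether randomized algorithms can combine a constant exponent with a logarithmic ratio remains open. We have also not treated the setting of [1] in which some coordinates can never be measured.

## Appendix: Proofs for Section VI

### A. Proof of Theorem 3

Run step 1 of Algorithm 2 with (2) strengthened to $16r^2\varepsilon^2\le\tau^2\theta$. If it never succeeds, return $[r]$. When $\varepsilon\le\varepsilon_0(\mu)/r$, Steps 2 and 3 of Section V-C show that it succeeds with $n\le n(\mu)$.

Using the weights at acceptance, define
$$Y_i=\bigoplus_z\omega_{z,i}H_z^{-1/2}b_{z,i}b_{z,i}^*H_z^{-1/2},\qquad\phi_i=4\xi_i+1/r.$$
These matrices have dimension $D\le r|\mathcal Z|$. They satisfy $\sum_iY_i=I$ and $0\preceq Y_i/\phi_i\preceq I$. Also, $\sum_i\phi_i=8n+1$.

Start with $F=0$. Repeatedly add to $F$ the matrix $Y_i/\phi_i$ that minimizes the resulting value of $\operatorname{tr}e^{-F}$. We use the Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ for Hermitian matrices, and the bound $e^{-t}\le1-t/2$ on $[0,1]$. They give
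$$\sum_i\frac{\phi_i}{8n+1}\operatorname{tr}e^{-F-Y_i/\phi_i}\le\Big(1-\frac1{16n+2}\Big)\operatorname{tr}e^{-F}.$$
After $M=\lceil(16n+2)\ln(eD)\rceil$ steps, we have $\operatorname{tr}e^{-F}\le1/e$, and hence $F\succeq I$.

If $M\ge r$, return $[r]$. Otherwise return the set $S$ of chosen indices. Since $\omega_{z,i}/\phi_i\le r$ and $M<r$, for every $z$ we have
$$\theta I\preceq H_z\preceq r^2V_z^*I_S^\top I_SV_z.$$
Suppose an eigenvector of $A$ vanishes on $S$, and decompose it as $V_za+f$ as in Lemma 3. The strengthened admissibility condition improves (7) by a factor $r^2$. Thus
$$\frac\theta{r^2}\|a\|^2\le\|I_SV_za\|^2\le\|f\|^2\le\frac\theta{3r^2}\|a\|^2.$$
This forces $a=0$ and $f=0$, a contradiction. ∎

### B. Proof of Theorem 4

A Label Cover instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a partial map $P_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. A labeling $(a_u)$ satisfies $e$ if $P_e(a_u)=a_v$. The value is the largest fraction of edges that one labeling satisfies.

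We use [19, Corollary 1.4]: for every constant $c'$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-c'}$, on instances of size $N$ with $|\Sigma|\le N$. By repeating edges, we may take the graph to be unweighted with $N\le|E|\le N^{O(1)}$. Set $h=3c$ and $\nu=(\log N)^{-4ch}$, and assume $N$ is large.

*Step 1: construction.* Consider all words over $\Sigma$ of length at most $h$. Let $M$ be their number, and give them distinct indices $\iota(\alpha)\in[M]$. Words of length $h$ are *leaves*.

We create two kinds of *ports*. There is one port for each leaf. There is also a port $(l,u,t,a)$ for each level $0\le l<h$, vertex $u$, copy $t\in\mathbb Z_{M\deg u}$ and label $a\in\Sigma$.

A *block* is a sequence $\chi=(e_l,t_l,t_l')_{l<h}$, where $e_l=(u_l,v_l)\in E$, $t_l\in\mathbb Z_{M\deg u_l}$ and $t'_l\in\mathbb Z_{M\deg v_l}$. Each block has $M$ coordinates $f_\alpha$, one per word. Define a linear map $F_\chi$ from these coordinates to the ports as follows. Here $\alpha$ has length $l<h$ in the first two rules.

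- Port $(l,u_l,t_l+\iota(\alpha),a)$ reads $f_{\alpha P_{e_l}(a)}$, if $P_{e_l}(a)$ is defined.
- Port $(l,v_l,t'_l+\iota(\alpha),b)$ reads $f_{\alpha b}+\sigma f_\alpha$.
- The port of a leaf $\alpha$ reads $\sigma f_\alpha$.
- All other ports read zero.

The state consists of all block coordinates, all ports, and one final coordinate. Its dimension satisfies $N\le r\le N^{O(1)}$. Set $\sigma=r^{-10}$, $\mu=r^{-20}$ and $F=[F_\chi]_\chi$, and define
$$X=\begin{bmatrix}I&0&0\\F&I&0\\0&\mathbf 1^\top&1\end{bmatrix},\qquad\hat A=XDX^{-1}.$$
The diagonal matrix $D$ assigns one value to each block, one to each port and one to the final coordinate. These values are distinct elements of $r^{-5}[r]$. The entries of $X$ and $X^{-1}$ are bounded by $1$ and $r$ respectively. Hence $\|X\|\le r$, $\|X^{-1}\|\le r^2$ and $\|\hat A\|\le1/r$.

*Step 2: value $1$ gives a small allocation with margin $\mu$.* Given a satisfying labeling, let $S^*$ contain the final coordinate, all leaf ports and all ports $(l,u,t,a_u)$. Then $|S^*|\le4hM|E|$.

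In each block, each non-leaf $\alpha$ has its own pair of selected ports reading $f_{\alpha b}$ and $f_{\alpha b}+\sigma f_\alpha$ for some $b$. Each leaf is read directly. The final coordinate reads every column of $X$ outside the blocks. Therefore $\|I_{S^*}Xf\|\ge\sigma\|f\|/2$ on each eigenspace of $D$.

Take $z\in\mathbb C$ and a unit vector $v=Xf$, and put $R^2=\|(\hat A-zI)v\|^2+\|I_{S^*}v\|^2$. Split $f=f'+f''$, where $f'$ is the component in the eigenspace of $D$ nearest to $z$. Since $\|(D-zI)f\|\le r^2R$, we have $\|f''\|\le2r^7R$. It follows that $\sigma\|f'\|/2\le R+r\|f''\|\le3r^8R$. Thus $1\le r\|f\|\le8r^{19}R$, and $\mu_{\hat A}(S^*)\ge\mu$.

*Step 3: bad blocks destroy observability.* Fix any set $S$ and a block $\chi$. For a word $\alpha$ of length $l<h$, define the lists
$$L_\alpha=\{a:(l,u_l,t_l+\iota(\alpha),a)\in S\},\qquad L'_\alpha=\{b:(l,v_l,t'_l+\iota(\alpha),b)\in S\}.$$
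Call $\alpha$ a *hit* if $P_{e_l}(L_\alpha)$ meets $L'_\alpha$. Declare the empty word *active*, and declare $\alpha b$ active when $\alpha$ is active and $b\in L'_\alpha$. Call $\chi$ *bad* if it has no active hit and $S$ contains none of its coordinates. The existence of a bad block can be checked in polynomial time.

Suppose $\chi$ is bad. Put $f_\alpha=(-\sigma)^{|\alpha|}$ on its active words, and let $f$ be zero everywhere else. Then $v=Xf$ is a real eigenvector of $\hat A$, with eigenvalue $\lambda$, say. Selected ports of the first kind read zero because there is no active hit. Selected ports of the second kind read zero by the definition of $f$. So the only nonzero entries of $v$ on $S$ are leaf ports, each of magnitude $\sigma^{h+1}$.

Let $v'$ be $v$ with its entries on $S$ set to zero. Then $\|v'\|\ge1$ and $\|v-v'\|\le\sqrt r\,\sigma^{h+1}\le(\mu/r)^c$. Define
$$A=\hat A-\frac{(\hat A-\lambda I)v'v'^\top}{\|v'\|^2}.$$
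Since $\|\hat A-\lambda I\|\le1$, we have $\|A-\hat A\|\le(\mu/r)^c$ and $\|A\|\le1/2$. Moreover $Av'=\lambda v'$, so $S$ is not observable for $A$.

*Step 4: value at most $\nu$ forces a bad block.* Put $L=4h\ln^c(r/\mu)=O(\log^cN)$, and suppose $|S|\le LM|E|$. Choose $\chi$ at random, with independent levels. At each level choose a uniform edge and then independent uniform offsets.

For a fixed $\alpha$, each of its two vertex–copy pairs is uniform over the $M|E|$ pairs on its side. Hence $\mathbb E|L_\alpha|\le L$ and $\mathbb E|L'_\alpha|\le L$.

Now let each vertex independently choose a uniform copy at level $|\alpha|$, and then a uniform label from that copy's list. If the list is empty, it chooses arbitrarily. This labeling satisfies an expected fraction of edges at least $\mathbb E\big[\mathbf 1\{\alpha\text{ is a hit}\}/(|L_\alpha||L'_\alpha|)\big]$, so this expectation is at most $\nu$. Applying Markov's inequality to the list sizes at threshold $\nu^{-1/3}$ gives
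$$\mathbb P(\alpha\text{ is a hit})\le2L\nu^{1/3}+\nu^{1/3}\le3L\nu^{1/3}.$$

Whether $\alpha$ is active depends only on earlier levels, so it is independent of the edge and lists at level $|\alpha|$. By induction, the expected number of active words of length $l$ is at most $L^l$. The probability of an active hit is therefore at most $3hL^h\nu^{1/3}=o(1)$.

Each block has probability at most $(|E|M^2)^{-h}$. So $S$ contains a coordinate of $\chi$ with probability at most $L/|E|^2=o(1)$. Hence a bad block exists.

*Step 5: conclusion.* Run the supposed algorithm on $(\hat A,\mu)$. Accept if its output has size at most $LM|E|$ and has no bad block. By Steps 2 and 3, instances of value $1$ are accepted. By Step 4, instances of value at most $\nu$ are rejected. The procedure takes polynomial time, so P = NP. ∎
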